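# A Short Proof of the Distributional Discrepancy Bound for General Assignment Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao and Zhang (2025) showed that, for arbitrary assignment probabilities, one can efficiently sample an assignment whose distributional discrepancy is both bounded by a constant and nearly as small as that of the Bernoulli design. We give a short, self-contained proof of this theorem, with a better bound. Our design tosses one coin per unit, in a fixed order, and applies an explicit correction to the remaining probabilities. Its analysis is a rank-one matrix update followed by a telescoping sum. We also shorten the proof of the accompanying NP-hardness theorem and enlarge its gap.

## 1 INTRODUCTION

In a randomized controlled trial (RCT), the experimenter fixes the probability with which each unit is treated, but may still choose how the assignments are correlated. Independent assignments are robust when little is known about the outcomes. Correlated assignments can balance observed covariates, which improves precision when the covariates predict the outcomes.

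Harshaw et al. (2024) expressed this choice as the *Distributional Discrepancy Minimization (DDM)* problem. Given vectors in the unit ball, one seeks random signs with prescribed means so that the covariance of the signed sum has small operator norm. They showed that the Gram–Schmidt Walk (GSW) of Bansal et al. (2018) achieves norm at most $1$.

For probabilities far from $1/2$, independent assignment (the Bernoulli design) can do much better than $1$. The main theorem of Rao and Zhang (2025) gives a design that meets both benchmarks up to constant factors. Its proof has three layers: a matrix multiplicative weights update (MWU), a random-walk oracle that solves a constrained eigenvector problem at each step, and a concentration argument for estimating the oracle's covariance. We prove the theorem without any of them.

### 1.1 Our Contributions

First, we give a new design and a short proof of the Rao–Zhang theorem. The design rounds the units one at a time, and it corrects each later unit in proportion to that unit's *remaining variance*. This weighting keeps every probability in $[0,1]$, so no step is ever cut short. It also makes one inverse matrix account for the covariance of every step. The analysis needs only the Sherman–Morrison formula and the fact that martingale increments are uncorrelated.

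Second, the same proof gives more than the theorem asks for. It bounds the whole covariance matrix, so the design is nearly as precise as the Bernoulli design for *every* outcome vector. The number of arithmetic operations does not depend on the accuracy parameter.

Third, we reprove the hardness theorem of Rao and Zhang. We keep their reduction and replace its probabilistic case analysis with one counting inequality. The gap improves from quadratic to linear in their parameters.

### 1.2 Related Work

**Distributional Discrepancy Minimization.** The shortest route we know from earlier results to the Rao–Zhang bound is to run the Bernoulli design when its objective is at most $1$, and GSW otherwise. This gives a smaller operator-norm bound than theirs or ours, but it leaves all the work to the GSW covariance theorem (Harshaw et al., 2024; see also Bansal and Nikolov, 2026, Section 9.2). In GSW, any coordinate may interrupt a step by reaching the boundary, so the units are fixed in a random order. The analysis divides time into pivot phases, builds a random orthogonal decomposition from that order, and controls the total step variance in each phase. Our design has no interrupted steps, and its analysis needs none of these constructions.

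**Sequential Sampling and Rounding.** Deciding units in list order and updating the later probabilities linearly is the framework of Bondesson and Thorburn (2008). Martingales in the cube also underlie the balanced sampling method of Deville and Tillé (2004). Least-squares correction of rounding errors is used in GSW and in neural network quantization (Frantar et al., 2023; Chee et al., 2023). Our direction is the ridge-regularized direction of Harshaw et al. (2024), with the penalty reweighted by the current variances, in the spirit of affine scaling (Dikin, 1967). Our contribution is this choice of weights and the resulting proof.

**Discrepancy Theory.** Tracking a matrix inverse through rank-one updates is familiar from Batson et al. (2012). A recent walk for the Kadison–Singer problem (arXiv:2612.50729) combines inverse barriers with a budget for the remaining variance $1-x_i^2$. Guo et al. (2026) obtain covariance at most the identity from an Ising model under any external field, using a discrete Alexandrov–Fenchel inequality, and sample from it by a Markov chain. Aden-Ali (2026) gives a linear-time online algorithm for subgaussian balancing. Ercan (2026) proves the existence of symmetric signing laws with a Gaussian comparison similar in form to our Proposition 4.4. These last three works control tails, whereas we control only second moments.

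**Roadmap.** Sections 2 and 3 give the notation and the problem. Section 4 states the results. Section 5 contains the algorithm and the proof of its covariance bound. The Supplementary Materials treat hardness, bit complexity, and the statistical consequences.

## 2 NOTATIONS

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The largest norm of a column of $B$ is $\|B\|_{1,2}$. The identity matrix is $I$ and the all-ones vector is $\mathbf 1$. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite.

## 3 PROBLEM SETUP

An assignment of $n$ units is a vector $z\in\{\pm1\}^n$, where $z_i=1$ means that unit $i$ is treated. Given $p\in(0,1)^n$, a distribution of $z$ is *feasible* if $\Pr(z_i=1)=p_i$ for all $i$, or equivalently if $\mathbb E z=2p-\mathbf 1$.

Unit $i$ has fixed potential outcomes $a_i$ under treatment and $b_i$ under control. The average treatment effect (ATE) and its Horvitz–Thompson estimator are
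$$
\tau=\frac1n\sum_{i=1}^n(a_i-b_i),\qquad
\hat\tau=\frac1n\Big(\sum_{z_i=1}\frac{a_i}{p_i}-\sum_{z_i=-1}\frac{b_i}{1-p_i}\Big).
$$
Put $\mu_i=\frac{a_i}{2p_i}+\frac{b_i}{2(1-p_i)}$. Under a feasible design, $\hat\tau-\tau=\langle\mu,z-\mathbb Ez\rangle/n$. Thus $\hat\tau$ is unbiased and has variance $\mu^\top\mathrm{Cov}(z)\mu/n^2$.

### 3.1 The Distributional Discrepancy Minimization Problem

**Problem 3.1 (DDM).** Given $B\in\mathbb R^{m\times n}$ with $\|B\|_{1,2}\le1$ and $p\in(0,1)^n$, sample from a feasible distribution $\mathcal D$ minimizing
$$
f_B(\mathcal D)=\|\mathrm{Cov}_{z\sim\mathcal D}(Bz)\|.
$$

We denote a minimizer by $\mathcal D^*$ and the columns of $B$ by $v_1,\dots,v_n$. Under the Bernoulli design, $z$ and $Bz$ have covariance matrices
$$
D=\mathrm{diag}\big(4p_i(1-p_i)\big)\qquad\text{and}\qquad\Sigma=BDB^\top .
$$
In particular, $f_B(\mathcal D_{\mathrm{Bernoulli}})=\|\Sigma\|$.

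## 4 OUR RESULTS

### 4.1 Hardness Results

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. Let $\alpha\in(0,1/2)$ and $\beta\in(0,1)\setminus\{1/2\}$, and put $g=c\,\alpha|2\beta-1|$. For each $n$, let $p$ have $\lfloor n/3\rfloor$ entries equal to $1-2\alpha\beta$, another $\lfloor n/3\rfloor$ equal to $1-2\alpha(1-\beta)$, and the rest equal to $1-\alpha$. Given $B\in\mathbb R^{\Theta(n)\times n}$ with $\|B\|_{1,2}\le1$, it is NP-hard to distinguish $f_B(\mathcal D^*)=0$ from $f_B(\mathcal D^*)>g$.*

Rao and Zhang (2025, Theorem 4.1), following Zhang (2022), obtain the smaller gap $c\,\alpha^2(2\beta-1)^2$. Both gaps vanish at $\beta=1/2$.

It follows that a deterministic polynomial-time algorithm listing a feasible distribution within $g$ of the optimum would give P $=$ NP. A polynomial-time sampler for such a distribution would give NP $=$ RP, provided $g\ge1/\mathrm{poly}(n)$. The proofs are in Supplementary Section A and are independent of Section 5.

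### 4.2 An Efficient Sequential Design

The main theorem is the following.

**Theorem 4.2** (Rao and Zhang, 2025, Theorem 4.2). *Let $\|B\|_{1,2}\le1$, $p\in(0,1)^n$ and $\epsilon\in(0,1)$. In time polynomial in $m$, $n$ and $1/\epsilon$, one can sample from a feasible distribution $\mathcal D$ with*
$$
f_B(\mathcal D)\le(1+\epsilon)^2\min\Big\{f_B(\mathcal D_{\mathrm{Bernoulli}}),\;1+\frac1\epsilon\Big\}.
$$

We prove it in a stronger form.

**Theorem 4.3.** *Let $\|B\|_{1,2}\le1$, $p\in(0,1)^n$ and $0<\lambda\le1/4$. Algorithm 1 uses $n$ biased coins and $O(n^2m^2+nm^3)$ arithmetic operations. Its output $z$ is feasible and satisfies*
$$
\mathrm{Cov}(Bz)\preceq(1+\lambda)\,\Sigma\,(I+\lambda\Sigma)^{-1}.\tag{1}
$$

To obtain Theorem 4.2, take $\lambda=\min\{\epsilon,1/4\}$. The right side of (1) has norm
$$
\frac{(1+\lambda)\|\Sigma\|}{1+\lambda\|\Sigma\|}\le\min\Big\{(1+\lambda)\|\Sigma\|,\;1+\frac1\lambda\Big\}.
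$$
This settles the case $\epsilon\le1/4$. For $\epsilon>1/4$ we also use
$$
(1+\epsilon)^2(1+1/\epsilon)\ge4\epsilon(1+1/\epsilon)>5=1+1/\lambda .
$$

Here time is measured in arithmetic operations. Supplementary Section B shows that, for rational inputs, Theorem 4.2 also holds with expected polynomial bit complexity.

**Estimating the ATE.** The bound (1) lifts to the assignment vector itself. Put $\phi=1/(1+\lambda)$, which ranges over $[4/5,1)$.

**Proposition 4.4 (Balance–robustness trade-off).** *The output of Algorithm 1 satisfies*
$$
\mathrm{Cov}(z)\preceq\big(\phi D^{-1}+(1-\phi)B^\top B\big)^{-1}.
$$

In particular, $\mathrm{Cov}(z)\preceq D/\phi$. So for all potential outcomes, the variance of $\hat\tau$ is at most $1+\lambda$ times its variance under the Bernoulli design. The bound of Harshaw et al. (2024) for the GSW design with the same $\phi$ has $I$ in place of $D^{-1}\succeq I$.

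**Proposition 4.5.** *Let the rows of $X\in\mathbb R^{n\times m}$ be covariate vectors of norm at most $1$, and run Algorithm 1 with $B=X^\top$. Then*
$$
n^2\,\mathrm{Var}(\hat\tau)\le\min_{\theta\in\mathbb R^m}\Big\{\frac{\|D^{1/2}(\mu-X\theta)\|^2}{\phi}+\frac{\|\theta\|^2}{1-\phi}\Big\}.
$$

Both propositions are proved in Supplementary Section C.

## 5 OUR ALGORITHM

The algorithm maintains a fractional assignment $x\in[-1,1]^n$. Iteration $t$ rounds $x_t$ to a sign, and then moves the later coordinates to cancel part of the change in $Bx$.

> **Algorithm 1** Sequential$(B,p,\lambda)$
>
> Set $x\leftarrow2p-\mathbf 1$. For $t=1,\dots,n$:
>
> 1. Set $G\leftarrow I+\lambda\sum_{i>t}(1-x_i^2)\,v_iv_i^\top$ and $w\leftarrow G^{-1}v_t$.
> 2. Draw $z_t\in\{\pm1\}$ with mean $x_t$. Set $\gamma\leftarrow z_t-x_t$, and then $x_t\leftarrow z_t$.
> 3. For every $i>t$, set $x_i\leftarrow x_i-\lambda\gamma\,(1-x_i^2)\,\langle v_i,w\rangle$.
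>
> Return $z$.

For intuition, the iteration moves $x$ by $\gamma u$, where $u$ minimizes
$$
\lambda\|Bu\|^2+\sum_{i>t}\frac{u_i^2}{1-x_i^2}
$$
subject to $u_t=1$ and $u_i=0$ for $i<t$. A coordinate near $\pm1$ is therefore expensive to move. The proof does not use this description.

### 5.1 Proof of Theorem 4.3

Fix an iteration $t$. Let $x$ and $x'$ be the fractional assignments before and after it, and let $\mathbb E_t$ denote expectation conditional on the earlier iterations. By induction, $x\in[-1,1]^n$ and $x_i=\pm1$ for $i<t$. Put $d=1-x_t^2$, so that $\mathbb E_t\gamma=0$ and $\mathbb E_t\gamma^2=d$.

**Feasibility.** Since $G\succeq I$, we have $\|w\|\le1$. Also $|\gamma|\le2$. Hence, for $i>t$,
$$
|x_i'-x_i|\le2\lambda(1-x_i^2)\le4\lambda(1-|x_i|)\le1-|x_i|,
$$
and so $x'\in[-1,1]^n$. As $\mathbb E_tx'=x$, the iterates form a martingale from $2p-\mathbf 1$ to $z$. Thus $z$ is feasible.

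**One iteration.** By the definitions of $G$ and $w$,
$$
B(x'-x)=\gamma\big(v_t-(G-I)w\big)=\gamma w.
$$
This increment has conditional covariance $d\,ww^\top$. We compare it with the change in the inverse of
$$
H(x)=I+\lambda\sum_{i=1}^n(1-x_i^2)\,v_iv_i^\top .
$$
Write $H=H(x)$ and $H'=H(x')$.

Before the iteration, $H=G+\lambda d\,v_tv_t^\top$. Since $0\le d\langle v_t,w\rangle\le1$, the Sherman–Morrison formula gives
$$
G^{-1}-H^{-1}=\frac{\lambda d\,ww^\top}{1+\lambda d\langle v_t,w\rangle}\succeq\frac{\lambda}{1+\lambda}\,d\,ww^\top.\tag{2}
$$

After the iteration, $x_i'=\pm1$ for $i\le t$, and $\mathbb E_t[(x_i')^2]\ge x_i^2$ for $i>t$. Therefore $\mathbb E_tH'\preceq G$, and
$$
\mathbb E_t\big[H'^{-1}\big]\succeq2G^{-1}-G^{-1}(\mathbb E_tH')G^{-1}\succeq G^{-1}.\tag{3}
$$
The first inequality in (3) comes from expanding $(H'^{-1}-G^{-1})H'(H'^{-1}-G^{-1})\succeq0$. Combining (2) and (3),
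$$
d\,ww^\top\preceq\Big(1+\frac1\lambda\Big)\,\mathbb E_t\big[H'^{-1}-H^{-1}\big].\tag{4}
$$

**Summation.** Take expectations in (4) and sum over $t$. Martingale increments are uncorrelated, so the left sides add up to $\mathrm{Cov}(Bz)$. The right sides telescope, with $H(2p-\mathbf 1)=I+\lambda\Sigma$ and $H(z)=I$. We obtain
$$
\mathrm{Cov}(Bz)\preceq\Big(1+\frac1\lambda\Big)\big(I-(I+\lambda\Sigma)^{-1}\big)=(1+\lambda)\,\Sigma\,(I+\lambda\Sigma)^{-1}.
$$

Each iteration uses $O(nm^2)$ operations to form $G$ and update $x$, and $O(m^3)$ to solve for $w$. This proves Theorem 4.3, and with it Theorem 4.2. ∎

## 6 CONCLUDING REMARKS

Weighting the corrections by the remaining variances lets each unit be rounded in a single step. The Bernoulli bound and the constant bound of Rao and Zhang then come from one matrix inequality, as the regimes of small and large $\Sigma$ in (1).

The restriction $\lambda\le1/4$ is used only to stay inside the cube. Because of it, our best uniform constant is $5$. This improves on the $27/4$ obtained by optimizing $\epsilon$ in Theorem 4.2, but it does not reach the constant $1$ of GSW. We do not know whether the bound of Proposition 4.4 can be attained for all $p$ and all $\phi\in(0,1)$.

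## References

- I. Aden-Ali (2026). Optimal online discrepancy minimization in linear time. arXiv:2607.04388.
- N. Bansal, D. Dadush, S. Garg and S. Lovett (2018). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*.
- N. Bansal and A. Nikolov (2026). *Discrepancy Theory: An Algorithmic and Geometric Perspective*. arXiv:2608.00140.
- J. Batson, D. A. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41.
- L. Bondesson and D. Thorburn (2008). A list sequential sampling method suitable for real-time sampling. *Scandinavian Journal of Statistics* 35.
- J. Chee, Y. Cai, V. Kuleshov and C. De Sa (2023). QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*. arXiv:2307.13304.
- J.-C. Deville and Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.
- I. I. Dikin (1967). Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady* 8.
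- E. Ercan (2026). Vector balancing in convex order. arXiv:2609.38228.
- E. Frantar, S. Ashkboos, T. Hoefler and D. Alistarh (2023). GPTQ: accurate post-training quantization for generative pre-trained transformers. *ICLR*.
- H. Guo, D. A. Spielman and X. Zhang (2026). Subgaussian vector balancing by an Ising model. arXiv:2610.18639.
- V. Guruswami (2004). Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica* 38.
- C. Harshaw, F. Sävje, D. A. Spielman and P. Zhang (2024). Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *Journal of the American Statistical Association* 119. arXiv:1911.03071.
- A. B. Rao and P. Zhang (2025). On distributional discrepancy for experimental design with general assignment probabilities. *AISTATS*. arXiv:2411.02956.
- *A simple walk for algorithmic Kadison–Singer*. Preprint, arXiv:2612.50729.
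- D. A. Spielman and P. Zhang (2022). Hardness results for Weaver's discrepancy problem. *APPROX*. arXiv:2205.01482.
- P. Zhang (2022). Hardness results for minimizing the covariance of randomly signed sum of vectors. arXiv:2211.14658.

# Supplementary Materials

## A NP-hardness Proof for the DDM Problem

We start from the same hardness result for 2-2 Set Splitting as Rao and Zhang.

**Theorem A.1** (Spielman and Zhang, 2022, building on Guruswami, 2004). *There is a constant $\kappa>0$ for which the following is NP-hard. Given $A\in\{0,1\}^{k\times q}$ with exactly four ones in each row and at most three in each column, distinguish between these cases:*

- *Satisfiable: $Au=2\cdot\mathbf 1$ for some $u\in\{0,1\}^q$.*
- *Unsatisfiable: for every $u\in\{0,1\}^q$, at least $\kappa k$ entries of $Au$ differ from $2$.*

We may take $\kappa$ rational. After deleting zero columns of $A$, we have $q/4\le k\le3q/4$.

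*Proof of Theorem 4.1.* Put $\rho=\alpha|2\beta-1|$ and $c=\kappa/8$. We use the matrix of Zhang (2022) and Rao and Zhang (2025):
$$
M=\begin{pmatrix}A&-2I&-2I\\0&\Pi&0\\0&0&\Pi\end{pmatrix},\qquad\Pi=I-\frac1k\mathbf 1\mathbf 1^\top .
$$
Its columns have norm at most $\sqrt5$. Let $B=M/3$, and give its three column blocks the probabilities $1-\alpha$, $1-2\alpha\beta$ and $1-2\alpha(1-\beta)$. For any $n$ with $\lfloor n/3\rfloor=q$, adding zero columns produces the vector $p$ in the theorem without changing the optimum. We ignore these columns.

Write $y=(\mathbf 1-z)/2=(u,r,s)$, with $u\in\{0,1\}^q$ and $r,s\in\{0,1\}^k$. Feasibility means that the entries of $u$, $r$ and $s$ have means $\alpha$, $2\alpha\beta$ and $2\alpha(1-\beta)$, respectively. Since $A\mathbf 1=4\cdot\mathbf 1$ and $\Pi\mathbf 1=0$, it implies $M\,\mathbb Ey=0$. The norm of a $3k\times3k$ covariance matrix is at least its trace divided by $3k$, so
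$$
\mathrm{Cov}(Bz)=\frac49\,\mathbb E\big[(My)(My)^\top\big],\qquad f_B(\mathcal D)\ge\frac{4}{27k}\,\mathbb E\|My\|^2.\tag{5}
$$

**Satisfiable instances.** Let $Au^*=2\cdot\mathbf 1$. With probability $1-2\alpha$, take $y=0$. Otherwise choose $u$ uniformly from $\{u^*,\mathbf 1-u^*\}$, and let $(r,s)$ be $(\mathbf 1,0)$ with probability $\beta$ and $(0,\mathbf 1)$ with probability $1-\beta$. This distribution is feasible and always has $My=0$. Hence $f_B(\mathcal D^*)=0$.

**Unsatisfiable instances.** Let $\bar r$ and $\bar s$ be the averages of the entries of $r$ and $s$. We claim that every zero-one vector $y$ satisfies
$$
\|My\|^2=\|Au-2r-2s\|^2+k\bar r(1-\bar r)+k\bar s(1-\bar s)\ \ge\ \kappa k\,|\bar r-\bar s|.\tag{6}
$$
By symmetry, assume $\bar r\ge\bar s$. Each index $j$ with $(Au)_j\ne2$ has $r_j=0$, or has $s_j=1$, or contributes at least $1$ to $\|Au-2r-2s\|^2$. Therefore
$$
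\kappa k\le\|Au-2r-2s\|^2+k(1-\bar r)+k\bar s.
$$
Multiplying by $\bar r-\bar s$, which is at most each of $1$, $\bar r$ and $1-\bar s$, proves (6).

Every feasible distribution has $\mathbb E|\bar r-\bar s|\ge|\mathbb E\bar r-\mathbb E\bar s|=2\rho$. By (5) and (6), $f_B(\mathcal D^*)\ge8\kappa\rho/27>g$. ∎

**Samplers.** Suppose we can sample a feasible distribution within $g$ of the optimum. Consider
$$
Y=\kappa k|\bar r-\bar s|-\|My\|^2\le\kappa k.
$$
On an unsatisfiable instance, $Y$ is never positive, by (6). On a satisfiable instance, (5) gives $\mathbb EY\ge2\kappa k\rho-27kg/4\ge\kappa k\rho$, and so $\Pr(Y>0)\ge\rho$. Thus $O(1/\rho)$ samples distinguish the two cases with one-sided error. This gives NP $=$ RP when $1/\rho$ is polynomially bounded.

## B Bit Complexity of the Algorithm in Section 5

Suppose $B\neq0$, $p$ and $\epsilon$ are rational, and let $\lambda=\min\{\epsilon,1/4\}$. Put
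$$
f_0=\max_i\,4p_i(1-p_i)\|v_i\|^2\le\min\{\|\Sigma\|,1\}.
$$
Let $\delta$ be the largest power of $1/2$ with $n^3\delta^2\le\lambda f_0$. It has polynomial bit length.

At the end of each iteration $t$, randomly round each coordinate $i>t$ to an adjacent multiple of $\delta$, preserving its mean. The iterates stay in the cube and remain a martingale. In particular, $\mathbb E_tH'\preceq G$ still holds, and so does (4).

The extra rounding error $\xi$ has mean zero given $\gamma$ and the past, and $\|B\xi\|\le n\delta$. It therefore adds at most $n^2\delta^2I$ to the covariance of each increment, and at most $\lambda f_0I$ in total. Hence
$$
f_B(\mathcal D)\le\min\Big\{(1+2\lambda)\|\Sigma\|,\;1+\frac1\lambda+\lambda\Big\}.
$$
The first term is at most $(1+\epsilon)^2\|\Sigma\|$. The second is at most $(1+\epsilon)^2(1+1/\epsilon)=3+1/\epsilon+3\epsilon+\epsilon^2$. This is clear when $\lambda=\epsilon$, and it follows from $21/4<3+2\sqrt3$ when $\lambda=1/4$. So the bound of Theorem 4.2 is preserved.

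Each iteration now solves a rational linear system of polynomial bit length. Each coin has a rational bias and can be simulated exactly with an expected constant number of fair bits. The marginals are therefore exact, and the expected running time is polynomial in the input length.

## C Statistical Characterizations of the Sequential Design

*Proof of Proposition 4.4.* The identity $(D^{-1}+\lambda B^\top B)DB^\top=B^\top(I+\lambda\Sigma)$ lets us rewrite (1) as
$$
B\,\mathrm{Cov}(z)\,B^\top\preceq(1+\lambda)\,B\,(D^{-1}+\lambda B^\top B)^{-1}B^\top .
$$
If $B$ has full column rank, multiplying by a left inverse of $B$ and its transpose proves the claim.

In general, apply this case to
$$
B_\eta=\begin{pmatrix}\sqrt\eta\,I\\ \sqrt{1-\eta}\,B\end{pmatrix},\qquad 0<\eta<1,
$$
and let $\eta\to0$. Along any fixed sequence of signs, the iterates of Algorithm 1 depend continuously on the input matrix, because $G\succeq I$. So does the probability of that sequence. Zero rows do not affect the algorithm, so the output distribution for $B_\eta$ converges to that for $B$. The inequality passes to the limit. ∎

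*Proof of Proposition 4.5.* Let $K=\phi D^{-1}+(1-\phi)XX^\top$. By Proposition 4.4,
$$
n^2\,\mathrm{Var}(\hat\tau)\le\mu^\top K^{-1}\mu=\max_{h\in\mathbb R^n}\big\{2\langle\mu,h\rangle-h^\top Kh\big\}.
$$
For any $\theta$, the expression being maximized equals
$$
\Big(2\langle\mu-X\theta,h\rangle-\phi\,h^\top D^{-1}h\Big)+\Big(2\langle\theta,X^\top h\rangle-(1-\phi)\|X^\top h\|^2\Big).
$$
Completing the squares bounds the two terms by $\|D^{1/2}(\mu-X\theta)\|^2/\phi$ and $\|\theta\|^2/(1-\phi)$. ∎
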